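# Pricing Multi-Interval Dispatch from Metered Output: Limits of Dispatch-Following Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal locational marginal price (TLMP) of Guo, Chen, and Tong leaves a ramp-limited generator no lost opportunity cost (LOC) when realized prices are held fixed. This paper asks how much of that guarantee survives when each dispatch window restarts from metered output, so that a deviation changes the generator's later prices. The generator bids its true cost, which is convex, differentiable, and time-invariant, and it cannot affect the locational marginal price (LMP).

Under TLMP, a generator with linear cost that starts at capacity maximizes its profit by staying there, whatever its instructions. For strictly convex costs, we characterize the linear prices, computed from the current window and the last metered output, that make following the dispatch optimal whenever forecast errors are within a given positive bound. However small the bound, each such price has positive LOC in one exactly forecast scenario and pays more than LMP in another.

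We then allow nonlinear payments, bounded fines, and a fixed probation period. Suppose that a compliant generator recovers its cost in every interval and receives at least LMP when its ramp limits are redundant. In an explicit scenario, the gain from deviating plus the payment in excess of LMP then grows linearly with the horizon, at a rate that we determine exactly. For bounded prices, dropping any one requirement makes the others attainable.

## I. Introduction

We study whether real-time prices can make a ramp-limited generator follow a rolling-window dispatch. In such a dispatch, the operator optimizes over a look-ahead window, implements the first interval, and solves again with new forecasts.

Guo, Chen, and Tong [1] showed that uniform prices generally leave some generator wishing it had produced a different schedule. Their remedy, TLMP, adds a private ramping price to LMP. Its rolling-window version (R-TLMP) has zero LOC under arbitrary forecast errors. It also covers cost in every interval, and it equals the rolling-window LMP (R-LMP) when the ramp constraints are slack.

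LOC compares the dispatch with other schedules *at the same prices*. For a small generator facing a public price, this is the right comparison. A private ramping price, however, depends on where the generator starts the window, and operators start each window from measured output [10], [13]. By deviating now, even an arbitrarily small generator changes the price it will be offered next.

This paper asks whether the guarantee of [1] can be extended, by TLMP or any other rule, to a generator that takes this feedback into account.

### A. Related work

TLMP has been extended to networks [2] and to storage under stochastic dispatch [3]. A related ramp adder removes current-interval LOC under robust dispatch [4]. Uniform prices that reduce LOC are studied in [5], [6]. The most recent proposals remove interval-by-interval make-whole payments with a uniform price, which on a single bus is the highest marginal bid among dispatched units [7]–[9]. These works assess dispatch following at given prices or within one interval.

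The closest precedents come from market monitoring, where the feedback is well known. A report on the New York market describes how persistent deviations carry a unit away from its economic output [10]. The California ISO has mitigation measures for bid cost recovery [11], including a metric aimed at units that inflate such payments by deviating persistently [12]. The PJM market monitor has observed that benchmarks reset to measured output lose track of where a unit should have been [13]. We do not claim these observations as new. To our knowledge, the prices immune to such deviations have not been characterized, and no lower bound covering fines and probation is known.

One step in our characterization is the payoff-equivalence argument of mechanism design [14], [15].

### B. Summary of results, scope, and limitations

We call the largest gain from deviating, with later prices recomputed, the *closed-loop LOC* (CLOC).

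First, R-TLMP rewards ignoring the dispatch (Theorem 1). For a generator with linear cost that starts at capacity, constant full output is optimal in every scenario. For convex costs it is optimal up to an explicit curvature term.

Second, for strictly convex costs we find all linear prices with zero CLOC that use only the current window and the last output (Theorem 2). From the second interval on, such a price is given by one formula whenever the instruction is positive and the operator's target output is below capacity. The characterization holds for every positive bound on forecast errors, with LMPs unrestricted. No price in this class has both zero LOC and zero CLOC, so within this class the theorem of [1] cannot be strengthened to include the feedback.

Third, we bound all settlements that give a compliant generator cost recovery in each interval and at least LMP when ramp limits are redundant (Theorem 3). With bounded fines and a fixed probation, CLOC plus the payment in excess of R-LMP grows linearly with the horizon in an explicit scenario. For linear costs, zero CLOC then requires a profit that is asymptotically $\tau$ times the R-LMP profit, where $\tau$ is the ratio of capacity to ramp limit. The bound applies to R-TLMP and to the single-bus, energy-only forms of the prices in [7]–[9]. Theorem 4 shows that the factor $\tau$ is exact and that no requirement can be dropped.

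The results of [1] remain correct as stated. Our incentives, like theirs, are ex post. We assume symmetric ramp limits, and we do not treat strategic bids, market power, reserves, or unit commitment.

### C. Notation

Table I lists the main symbols. The vector of ones is $\mathbf 1$.

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $f,\ \bar g,\ r$ | cost, capacity, and ramp limit |
| $g_t,\ y_t$ | obedient output and actual output |
| $T,\ W$ | horizon and window length |
| $u,\ z$ | instruction and target |
| $Y(x)$ | outputs reachable from $x$ in one interval |
| $\lambda_t,\ \omega_t$ | R-LMP and the vector of LMPs in window $t$ |
| $\tau$ | ramp time $\bar g/r$ |

## II. Dispatch and Settlement Models

Fix one generator with capacity $\bar g$ and ramp limit $r\in(0,\bar g)$. Its cost $f$ is convex and differentiable on $[0,\bar g]$, with $f(0)=0$. Let $Y(x)=[x-r,x+r]\cap[0,\bar g]$, and define

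$$
f^*(p)=\max_{0\le g\le\bar g}\{pg-f(g)\},\qquad \Pi(g)=gf'(g)-f(g).
$$

Thus $f^*(p)$ is the best profit at price $p$ without ramp limits, and $\Pi(g)=f^*(f'(g))$ is the profit from selling $g$ at marginal cost.

### A. Rolling-window dispatch from metered output

The economic dispatch at time $t$ yields LMPs $\omega_t\in\mathbb R^W$ for its window. The first entry $\lambda_t=\omega_t(1)$ is the R-LMP, and the others are forecasts. We assume that $\omega_t$ does not depend on the generator's outputs.

A *scenario* is a tuple $(y_0,\omega_1,\dots,\omega_T)$, where $y_0\in[0,\bar g]$ is the initial output. It is *$\eta$-accurate* if, for some continuation $\lambda_{T+1},\dots,\lambda_{T+W-1}$,

$$
|\omega_t(s)-\lambda_{t+s-1}|\le\eta\quad\text{for all }t,s.
$$

Every scenario occurs exactly in the model of [1]. Let the rest of the market be a unit without ramp limits whose bid has a step of width $3\bar g$ at each price in the scenario. Place each demand forecast $2\bar g$ above the start of the corresponding step. This unit sets the LMP and absorbs deviations.

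Given the last metered output $x$ and the vector $\omega$, the generator's window schedule solves

$$
\max\ \sum_{s=1}^W\big(\omega(s)q_s-f(q_s)\big)\quad\text{subject to}\quad q_1\in Y(x),\ \ q_{s+1}\in Y(q_s).\tag{1}
$$

The *target* $z(\omega)$ is the smallest optimal $q_1$ when $q_1\in Y(x)$ is relaxed to $q_1\in[0,\bar g]$. The *instruction* $u(x,\omega)$ is the point of $Y(x)$ nearest to $z(\omega)$. By concavity, it is an optimal $q_1$ in (1).

The generator may produce any $y_t\in Y(y_{t-1})$, and it *obeys* if $y_t=u(y_{t-1},\omega_t)$. The *obedient path* is $g_0=y_0$, $g_t=u(g_{t-1},\omega_t)$.

### B. Settlements and pricing policies

A *settlement* pays an amount $M_t$ that is any function of $(\omega_1,\dots,\omega_t)$ and $(y_0,\dots,y_t)$. A *rolling-window pricing policy* is the special case

$$
M_t=\pi_t(y_{t-1},\omega_t)\,y_t .
$$

The real-valued functions $\pi_t$ may be discontinuous and may be tailored to the generator.

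R-LMP and R-TLMP are both of this form. By [1, Proposition 2] and the stationarity condition of (1),

$$
\pi^{\rm TLMP}(x,\omega)=f'(u(x,\omega))+\bar\rho-\underline\rho,\tag{2}
$$

where $\bar\rho,\underline\rho\ge0$ are the multipliers of $q_1\le\bar g$ and $q_1\ge0$. If the multipliers are not unique, we take the largest value of (2). When all ramp multipliers vanish, (2) equals $\omega(1)$.

### C. Closed-loop incentives

**Definition 1 (Closed-loop LOC and excess payment).** For a settlement and a scenario, let $J(y)=\sum_t(M_t-f(y_t))$, with the payments evaluated along the feasible path $y$. Define

$$
{\rm CLOC}=\sup_y J(y)-J(g),\qquad {\rm EP}=J(g)-\sum_{t=1}^T\big(\lambda_tg_t-f(g_t)\big).
$$

The LOC of [1] is obtained from CLOC by freezing the prices at their values on the obedient path. The two measures agree for R-LMP. The excess payment EP is what an obedient generator receives beyond R-LMP. It is the operator's deficit when all other participants settle at R-LMP.

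## III. Closed-Loop Incentives under TLMP

**Theorem 1 (Full output under R-TLMP).** *Consider any scenario with $y_0=\bar g$, and let*

$$
p_t=\pi^{\rm TLMP}(\bar g,\omega_t),\qquad \delta=f(\bar g)-f(\bar g-r)-rf'(\bar g-r).
$$

*Under R-TLMP, no path earns more than $f^*(p_t)$ in interval $t$. The constant path $y_t=\bar g$ earns at least*

$$
\max\{f^*(p_t)-\delta,\ \ \bar gf'(\bar g-r)-f(\bar g)\}
$$

*in that interval. If $f$ is linear, then $\delta=0$ and the constant path is optimal.*

A generator at capacity cannot be instructed below $\bar g-r$. Its price is therefore at least $f'(\bar g-r)$, however low the LMP. By refusing to ramp down, it renews this floor in every interval and stays in position to collect high prices. The strategy needs no foresight and no false bid.

## IV. State-Neutral Pricing

We next look for a pricing policy without this weakness. Write

$$
P_t(x,\omega)=\pi_t(x,\omega)\,u(x,\omega)-f(u(x,\omega))
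$$

for the profit from obeying in interval $t$.

### A. All prices with zero CLOC

**Theorem 2 (Characterization).** *Let $f$ be strictly convex, $T\ge2$, $W\ge1$, and $\eta>0$. A rolling-window pricing policy has zero CLOC in every $\eta$-accurate scenario if and only if*

1. *for all $t,x,\omega$, the instruction $u(x,\omega)$ maximizes $\pi_t(x,\omega)y-f(y)$ over $Y(x)$; and*
2. *for all $t\ge2$ and $\omega$, the profit $P_t(x,\omega)$ does not depend on $x$.*

*For such a policy, whenever $t\ge2$ and $u=u(x,\omega)>0$,*

$$
\pi_t(x,\omega)\ \ge\ \frac{f(u)+\Pi(z(\omega))}{u},\quad\text{with equality if } z(\omega)<\bar g.\tag{3}
$$

Condition 1 is the individual rationality condition in the partial equilibrium of [1]. Condition 2 is the new restriction: a generator far from its target must earn as much as one that has reached it. TLMP charges a generator for being unable to ramp up, and (3) rules out that charge. Neither condition involves $\eta$, so more accurate forecasts do not enlarge the set of solutions.

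**Corollary 1 (Incompatibility).** *Under the assumptions of Theorem 2, a policy with zero CLOC in every $\eta$-accurate scenario has ${\rm EP}>0$ in some scenario with exact forecasts. It also has ${\rm LOC}>0$ in some scenario with exact forecasts.*

### B. A price that meets the conditions

**Definition 2 (State-neutral price).** Let $N(\omega)=f^*\big(\pi^{\rm TLMP}(z(\omega),\omega)\big)$ be the TLMP profit of a generator already at its target. With $u=u(x,\omega)$, set

$$
\pi^{\rm SN}(x,\omega)=\frac{f(u)+N(\omega)}{u}\ \text{ if }u>0,\qquad \pi^{\rm SN}(x,\omega)=f'(0)\ \text{ if }u=0 .
$$

**Proposition 1 (Properties of the state-neutral price).** *Whether or not $f$ is strictly convex, $\pi^{\rm SN}$ has zero CLOC in every scenario and covers the cost of every obeyed instruction. It equals R-LMP when $u>0$ and all ramp constraints in (1) are slack.*

## V. Settlements with Fines and Probation

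An operator need not rely on linear prices. It can fine a deviation and suspend its guarantees for a time.

### A. A lower bound

Fix a probation length $k\ge0$. The generator is *in good standing* at $t$ if it obeyed in all intervals from $\max\{1,t-k\}$ through $t$. Its ramp limits are *redundant* at $t$ if (1) without them has a unique solution and that solution satisfies them. We consider three conditions.

- **(C1) Cost recovery.** In good standing, $M_t\ge f(y_t)$.
- **(C2) LMP consistency.** In good standing and with redundant ramp limits, $M_t\ge\lambda_ty_t$.
- **(C3) Bounded loss.** Always $M_t\ge f(y_t)-K$, for a constant $K\ge0$.

Choose a price $\lambda^H$ at which $\lambda^Hg-f(g)$ has a unique maximizer $z^H$ on $[0,\bar g]$, with $z^H>r$. Put

$$
\lambda^L=2f'(0)-\lambda^H,\qquad A=f^*(\lambda^H),\qquad B=\lambda^Hr-f(r).
$$

Then $A>B\ge0$. In the *alternating scenario*, $T$ is even and $y_0=0$, with $\omega_t=\lambda^L\mathbf 1$ for odd $t$ and $\omega_t=\lambda^H\mathbf 1$ for even $t$. The operator thus forecasts that the current price will persist.

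**Theorem 3 (Deviation gain or excess payment).** *In the alternating scenario, R-LMP has zero LOC and covers the obedient generator's cost in every interval. Every settlement that satisfies (C1)–(C3) in this scenario has*

$$
{\rm CLOC}+{\rm EP}\ \ge\ \frac T2(A-B)-\Big(k+2\Big\lceil\frac\tau2\Big\rceil\Big)\Big(K+\frac A2\Big).\tag{4}
$$

*The state-neutral price satisfies these conditions with $k=0$ and a $K$ independent of $T$. It has ${\rm CLOC}+{\rm EP}=\frac T2(A-B)$.*

The bound arises because two obedient paths can run in parallel indefinitely. A generator can deviate briefly to reach the higher path, serve its probation, and obey thereafter. The punishment is bounded, while the gain recurs in every second interval.

Conditions (C1) and (C2) hold with $k=0$ for R-TLMP and for R-LMP with interval make-whole payments. In the market of Section II-A they also hold for the highest-marginal-bid price of [7]–[9], which is $\max\{\lambda_t,f'(u)\}$ when $u>0$. All three have ${\rm EP}\le0$ in the alternating scenario. Their CLOC is therefore linear in $T$, even after bounded fines and a fixed probation are added.

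### B. Tightness

Fix $L$ and restrict attention to scenarios with $|\lambda_t-f'(g)|\le L$ for all $t$ and $g$. Take $L$ large enough to admit an alternating scenario. For a family of settlements, one for each $T$, consider five requirements.

- **(R1)** CLOC is zero.
- **(R2)** On the obedient path, $M_t\le\max\{\lambda_tg_t,f(g_t)\}$, the R-LMP payment with interval make-whole.
- **(R3)** Condition (C1) holds.
- **(R4)** Condition (C2) holds.
- **(R5)** Condition (C3) holds, and $k$ and $K$ do not depend on $T$.

**Theorem 4 (Any four requirements, but not five).** *No family satisfies (R1)–(R5). Each settlement in Table II satisfies the four requirements other than the one listed.*

*Suppose also that $f$ is linear. Under all requirements but (R2), the obedient profit in the alternating scenario is at least $\tau-O(1/T)$ times the profit under R-LMP with interval make-whole. The second settlement in Table II gives at most $\tau$ times that profit in every scenario.*

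**Table II. Settlements meeting four requirements.** Here $z_t=z(\omega_t)$ and $u_t=u(y_{t-1},\omega_t)$.

| Dropped | Profit $M_t-f(y_t)$ |
|---|---|
| (R1) | $\max\{\lambda_ty_t-f(y_t),0\}$ |
| (R2) | $f^*(\lambda_t)$ |
| (R3) | $\lambda_tz_t-f(z_t)-L\lvert u_t-z_t\rvert-L\tau\lvert y_t-u_t\rvert$ |
| (R4) | $0$ |
| (R5) | as in the first row before the first deviation, and $0$ from that interval on |

The third settlement has no probation and never pays an obedient generator more than R-LMP. It charges a constant rate on the distance between instruction and target. Along parallel paths, the differences in these charges cancel between upward and downward ramps. A fine independent of $T$ then deters every deviation.

## VI. Illustrative Examples

Both examples use $\bar g=100$, $r=10$, $y_0=0$, unit-length intervals, and any $W$.

### A. Example I: a constant price with exact forecasts

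Let $f(g)=30g+0.1g^2$, $T=24$, and $\omega_t=25\cdot\mathbf 1$. The generator's whole supply curve lies above the LMP. If it obeys, it produces nothing, no ramp constraint binds, and R-TLMP equals R-LMP. Table III shows what happens if it ramps up instead.

**Table III. A deviating generator under R-TLMP.**

| Interval | Instruction | Price | Output | Profit |
|---|---|---|---|---|
| $1$ | $0$ | $25$ | $10$ | $-60$ |
| $2$ | $0$ | $30$ | $20$ | $-40$ |
| $3\le t\le10$ | $10(t-2)$ | $26+2t$ | $10t$ | $10t^2-40t$ |
| $11\le t\le24$ | $90$ | $48$ | $100$ | $800$ |

The total profit is 12,820, although the LOC is zero. From interval 11 on, the operator pays 48 for energy worth 25.

### B. Example II: alternating prices

Let $f(g)=30g$, $\lambda^H=40$, $\lambda^L=20$, and $T=288$, so that $A=1000$ and $B=100$.

**Table IV. Four rules in the alternating scenario.**

| Rule | Obedient profit | EP | CLOC |
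|---|---|---|---|
| R-LMP | 14,400 | 0 | 0 |
| R-LMP with interval make-whole | 14,400 | 0 | 127,600 |
| R-TLMP | 0 | −14,400 | 139,900 |
| State-neutral price | 144,000 | 129,600 | 0 |

In the second and third rows, it is optimal to ramp to capacity at once. The first two rows make identical payments on the obedient path. The incentive to deviate thus comes from a make-whole guarantee that the obedient generator never uses. With $k=12$ and $K=1000$, (4) still gives ${\rm CLOC}+{\rm EP}\ge96{,}600$.

## VII. Discussions

The obedient payments of R-TLMP can be kept if prices are computed along the path the generator should have followed, in the spirit of [13]. Deviations then have no effect on prices, so CLOC equals LOC, which is zero by [1]. Such a rule uses the whole history. By Theorem 3, for every fixed $k$ and long enough horizons, it must deny (C1) or (C2) to some generator in good standing.

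Condition (C1) applies to each interval. Theorem 3 does not cover make-whole payments netted over the whole horizon. Theorem 2 concerns exactly zero CLOC, and we have not characterized prices whose CLOC is merely small. Incentives in expectation under a known demand distribution are also outside our results.

## VIII. Conclusion

When dispatch restarts from metered output, zero LOC does not make obedience optimal. For strictly convex costs, the rolling-window prices that do so must give a profit independent of the generator's position after the first interval. Bounded fines and a fixed probation do not remove the resulting expense if interval cost recovery and LMP consistency are kept. For linear costs, the worst-case factor on the generator's profit over long horizons is exactly its ramp time.

## Appendix

### A. Preliminaries

The function $f^*$ is nonnegative and nondecreasing. Hence $\Pi$ is nondecreasing, and it is strictly increasing if $f$ is strictly convex. If $\lambda g-f(g)$ has a unique maximizer $v$ on $[0,\bar g]$, then $z(\lambda\mathbf 1)=v$.

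The interval $Y(x)$ has positive length. A point $u$ maximizes $py-f(y)$ over it if and only if

$$
\begin{cases}p=f'(u)&\text{when $u$ is interior to }Y(x),\\ p\ge f'(u)&\text{when $u$ is its upper end},\\ p\le f'(u)&\text{when $u$ is its lower end.}\end{cases}\tag{5}
$$

Problem (1) satisfies Slater's condition. Its multiplier set is therefore compact, and the largest value in (2) exists. By (2) and complementary slackness, obeying under TLMP earns $f^*(\pi^{\rm TLMP})$.

**Lemma 1 (Holding an output).** *Let $f$ be strictly convex. Fix $t$, $v\in[0,\bar g]$, and prices $\lambda_s$ for $s\ge t$. There are $\lambda_1,\dots,\lambda_{t-1}$ such that, with exact forecasts, $z(\omega_s)=v$ for all $s<t$. If $y_0=v$, the obedient path stays at $v$ through interval $t-1$.*

*Proof.* Choose $\lambda_s$ for $s=t-1,\dots,1$ in turn. Let $U(q)$ be the best value of the last $W-1$ intervals of window $s$ given $q_1=q$, with $U=0$ if $W=1$. This function is concave and depends only on prices already chosen.

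Shifting a schedule by $h$ and truncating it to $[0,\bar g]$ preserves the ramp limits and moves each entry by at most $|h|$. So $U$ is Lipschitz and has a finite supergradient $\sigma$ at $v$. Set $\lambda_s=f'(v)-\sigma$. Then $v$ is the unique maximizer of $\lambda_sq-f(q)+U(q)$. ∎

**Lemma 2 (Cancellation along obedient paths).** *Fix $z_1,\dots,z_m\in[0,\bar g]$. For $x_0\in[0,\bar g]$, let $x_s$ be the point of $Y(x_{s-1})$ nearest to $z_s$. Then $E(x_0)=\sum_{s=1}^m|x_s-z_s|$ is $\tau$-Lipschitz.*

*Proof.* Since $x_s$ is the median of $x_{s-1}-r$, $z_s$, and $x_{s-1}+r$, the function $E$ is continuous and piecewise linear. It suffices to bound its slope at points $x_0$ where no $z_s-x_0$ is an integer multiple of $r$. This excludes finitely many points.

Let $j$ be the first index with $|z_j-x_{j-1}|\le r$, or $j=m+1$ if there is none. For $s<j$, the path moves by exactly $r$ toward $z_s$ without reaching it. Hence

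$$
\operatorname{sign}(x_s-z_s)=(x_{s-1}-x_s)/r .
$$

If $j\le m$, the inequality at $j$ is strict, because $x_{j-1}-x_0$ is a multiple of $r$. A small shift of $x_0$ therefore shifts $x_1,\dots,x_{j-1}$ equally and leaves $x_j,\dots,x_m$ unchanged. Thus

$$
E'(x_0)=\sum_{s<j}\frac{x_{s-1}-x_s}{r}=\frac{x_0-x_{j-1}}{r}\in[-\tau,\tau].\qquad∎
$$

### B. Proof of Theorem 1

Fix $\omega$ and write $\pi(x)=\pi^{\rm TLMP}(x,\omega)$ and $u(x)=u(x,\omega)$. Since $u(\bar g)\ge\bar g-r>0$, (2) gives

$$
\pi(\bar g)\ge f'(u(\bar g))\ge f'(\bar g-r).\tag{6}
$$

We claim that $\pi(x)\le\pi(\bar g)$ for every $x$. If $u(x)<\bar g$, then $\pi(x)\le f'(u(x))\le f'(u(\bar g))$, because $u$ is nondecreasing. The claim then follows from (6).

If $u(x)=\bar g$, take a window solution with $q_1=\bar g$ and the multipliers that give $\pi(x)$. The initial down-ramp constraint is slack. Move the multiplier $\nu\ge0$ of the initial up-ramp constraint to $\bar\rho$. The same schedule now satisfies the optimality conditions for initial output $\bar g$, with price $\pi(x)+\nu$. This proves the claim.

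Any path therefore earns at most $f^*(\pi^{\rm TLMP}(y_{t-1},\omega_t))\le f^*(p_t)$ in interval $t$. The constant path earns $p_t\bar g-f(\bar g)$, which is at least $\bar gf'(\bar g-r)-f(\bar g)$ by (6). Finally,

$$
f^*(p)-\big(p\bar g-f(\bar g)\big)=\max_{0\le q\le \bar g}\{f(\bar g)-f(q)-p(\bar g-q)\}
$$

is nonincreasing in $p$ and equals $\delta$ at $p=f'(\bar g-r)$. By (6), it is at most $\delta$ at $p_t$. ∎

### C. Proof of Theorem 2

*Sufficiency.* By condition 1, any path earns at most $P_t(y_{t-1},\omega_t)$ in interval $t$. This equals $P_t(g_{t-1},\omega_t)$, by condition 2 for $t\ge2$ and because $y_0=g_0$ for $t=1$. The argument uses neither strict convexity nor forecast accuracy.

*Necessity.* We use downward induction on $t$. Assume condition 2 for all intervals after $t$, which is vacuous for $t=T$. The profit from obeying in intervals $t+1,\dots,T$ is then independent of $y_t$. We prove condition 1 at $t$ and, if $t\ge2$, condition 2 at $t$.

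*Step 1: condition 1.* Given $(x,\omega)$, Lemma 1 provides a scenario with exact forecasts, $g_{t-1}=x$, and $\omega_t=\omega$. Consider producing $y\in Y(x)$ at $t$ and obeying otherwise. Only the profit in interval $t$ changes, so zero CLOC gives condition 1.

*Step 2: the value of a position cannot depend on the forecast.* Let $t\ge2$ and fix $\omega$. For each $v\in[0,\bar g]$, take a scenario from Lemma 1 that holds the output at $v$ and has $\omega_t=\omega$. Let $p(v)$ be its price in interval $t-1$ on the obedient path.

Let $\|\omega'-\omega\|_\infty\le\eta$. Replace $(\lambda_t,\dots,\lambda_{t+W-1})$ by $\omega'$, make the forecasts exact from time $t$ on, and keep $\omega_1,\dots,\omega_{t-1}$. The new scenario is $\eta$-accurate. Its instruction and price in interval $t-1$ are still $v$ and $p(v)$.

Consider producing $y\in Y(v)$ at $t-1$ and obeying otherwise. With $\phi(y)=P_t(y,\omega')-f(y)$, zero CLOC gives

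$$
\phi(y)-\phi(v)\le-p(v)(y-v).
$$

For $v<v'\le v+r$ in $[0,\bar g]$, apply this at both $v$ and $v'$:

$$
-p(v')(v'-v)\ \le\ \phi(v')-\phi(v)\ \le\ -p(v)(v'-v).
$$

So $p$ is nondecreasing on $[0,\bar g]$, and hence Riemann integrable. Summing over partitions of $[0,x]$ with mesh tending to zero yields

$$
P_t(x,\omega')-P_t(0,\omega')=f(x)-\int_0^xp(v)\,dv .
$$

The right side is the same for all $\omega'$ within distance $\eta$ of $\omega$. Any two vectors in $\mathbb R^W$ are joined by finitely many steps of length at most $\eta$. There is therefore one function $\Phi$ with

$$
P_t(x,\omega)-P_t(0,\omega)=\Phi(x)\quad\text{for all }x,\omega .
$$

*Step 3: $\Phi$ is constant.* For $v\in(0,\bar g)$, the vector $\omega=f'(v)\mathbf 1$ has target $v$. If $|x-v|<r$, then $v$ is the instruction and is interior to $Y(x)$. Step 1 and (5) give $\pi_t(x,\omega)=f'(v)$, so $P_t(x,\omega)=\Pi(v)$.

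Thus $\Phi$ is constant on each set $(v-r,v+r)\cap[0,\bar g]$. These relatively open sets cover $[0,\bar g]$, so $\Phi$ is constant. This completes the induction.

*Formula (3).* By condition 2, $P_t(x,\omega)=P_t(z,\omega)$ with $z=z(\omega)$, and the instruction from $z$ is $z$. If $z=0$, this profit is $0=\Pi(0)$. By (5), it equals $\Pi(z)$ if $0<z<\bar g$, and it is at least $\Pi(\bar g)$ if $z=\bar g$. Solving for the price gives (3). ∎

### D. Proof of Corollary 1

Take $z\in(r,\bar g)$ and $\lambda_t=\lambda=f'(z)$ for $t\ge2$. Use Lemma 1 to hold the output at $0$ in interval 1, where the payment is then zero. For $t\ge2$ we have $g_t=\min\{z,(t-1)r\}$, and (3) gives

$$
{\rm EP}=\sum_{t=2}^T\big[f^*(\lambda)-(\lambda g_t-f(g_t))\big].
$$

Every term is nonnegative. The first is positive because $g_2=r\ne z$.

For the second claim, take $0<v<v+r<z<\bar g$. Use Lemma 1 to hold the output at $v$ through $T-1$, with $\omega_T=f'(z)\mathbf 1$. Then $g_T=v+r$.

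By (5), the price in interval $T-1$ is $f'(v)$. Since $\Pi(z)>\Pi(v+r)$, (3) shows that the price $\pi_T$ in interval $T$ exceeds $f'(v+r)$. Raising the last two outputs by a small $\epsilon>0$ is feasible. At fixed prices, the profit changes by $(\pi_T-f'(v+r))\epsilon+o(\epsilon)>0$. ∎

### E. Proof of Proposition 1

Write $z=z(\omega)$. By (2), $N(\omega)=\Pi(z)$ if $z<\bar g$, and $N(\omega)\ge\Pi(\bar g)$ otherwise. If $u=0$, then $z=0$ and $N(\omega)=0$. The profit from obeying is therefore $N(\omega)\ge0$ in all cases. This gives cost recovery and condition 2 of Theorem 2.

For condition 1 we check (5).

- If $u=0$, or if $0<u=z<\bar g$, the price is $f'(u)$.
- If $u<z$ or $u=z=\bar g$, then $u$ is the upper end of $Y(x)$ and $N(\omega)\ge\Pi(u)$. The price is at least $f'(u)$.
- If $u>z$, then $u$ is the lower end and $N(\omega)\le\Pi(u)$. The price is at most $f'(u)$.

The sufficiency argument in Appendix C now gives zero CLOC.

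If all ramp constraints are slack, then $u=z$, and the same schedule solves (1) from initial output $z$ with slack ramp constraints. Its TLMP is $\omega(1)$. Hence $N(\omega)=\omega(1)u-f(u)$, and $\pi^{\rm SN}=\omega(1)$ when $u>0$. ∎

### F. Proof of Theorem 3

Since $z^H>r$ is the unique maximizer at $\lambda^H$, we have $\lambda^H>f'(r)\ge f'(0)>\lambda^L$. The targets alternate between $0$ and $z^H$, so the obedient outputs are $0,r,0,r,\dots$. Under R-LMP they earn $0$ and $B\ge0$ in turn.

For any feasible path and odd $t$, convexity and $y_{t+1}-r\le y_t$ give

$$
\lambda^Ly_t-f(y_t)\le(\lambda^L-f'(0))y_t,\qquad \lambda^Hy_{t+1}-f(y_{t+1})\le B+(\lambda^H-f'(r))y_t .
$$

The sum of the right sides is $B+(f'(0)-f'(r))y_t\le B$. So R-LMP has zero LOC.

For any settlement, Definition 1 gives

$$
{\rm CLOC}+{\rm EP}=\sup_yJ(y)-TB/2.\tag{7}
$$

Let $n=2\lceil\tau/2\rceil$. Consider the path with $y_t=tz^H/n$ for $t\le n$ that obeys afterward. It is feasible because $z^H/n\le r$. After the even time $n$, it produces $z^H-r$ in odd intervals and $z^H$ in even ones. It is in good standing at every $t>n+k$.

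At even $t>n+k$, the unique window solution without ramp limits is the constant $z^H$, which is reachable from $z^H-r$. Condition (C2) gives a profit of at least $A$. At odd $t>n+k$, (C1) gives a nonnegative profit. Each earlier interval loses at most $K$, and at most $(n+k)/2$ of these intervals are even. Therefore

$$
J(y)\ge\frac{T-n-k}{2}A-(n+k)K .
$$

Substituting in (7) proves (4).

Under the state-neutral price, obeying from any position earns $N(\lambda^L\mathbf 1)=0=f^*(\lambda^L)$ or $N(\lambda^H\mathbf 1)=A$. This gives (C1) and (C2) with $k=0$.

In odd intervals the price is $f(u)/u$ or $f'(0)$. In even intervals $u\ge r$. The prices are thus bounded, which gives (C3). By Proposition 1, $\sup_yJ(y)=TA/2$, and (7) completes the proof. ∎

*Remark.* The proof invokes (C2) where the up-ramp limit is redundant but holds with equality. If $f$ is strictly convex and $z^H<\bar g$, this can be avoided. Let the high target decrease by an arbitrarily small amount from each even interval to the next. All ramp constraints are then slack wherever (C2) is used, and the bound changes by an arbitrarily small amount.

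### G. Proof of Theorem 4

In the alternating scenario, $\lambda_tg_t\ge f(g_t)$ for all $t$, so (R2) implies ${\rm EP}\le0$. Together with the other requirements, this contradicts (4) for large even $T$.

Rows 1, 2, and 4 of Table II have $k=K=0$. Row 1 satisfies (R2)–(R4) by its definition. In rows 2 and 4 the profit does not depend on the outputs, which gives (R1). Row 2 satisfies (R3) and (R4) because $f^*(\lambda)\ge\max\{0,\lambda y-f(y)\}$. Row 4 pays exactly the cost, so it satisfies (R2) and (R3).

Row 5 satisfies (R2)–(R4) with $k=T$. A deviating path earns the obedient profit before its first deviation and nothing from then on. Obedient profits are nonnegative, so (R1) holds.

For row 3, the function $\lambda_tq-f(q)$ is $L$-Lipschitz in $q$. The profit from obeying is therefore at most $\lambda_tu_t-f(u_t)$, which gives (R2). If the ramp limits are redundant, then $u_t=z_t$ and equality holds, which gives (R4) with $k=0$. Since $|y_t-u_t|\le2r$, (C3) holds with $K=4L\bar g$.

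It remains to prove (R1) for row 3. Fix a scenario. Let $V_t(x)$ be the profit from obeying in intervals $t,\dots,T$ when $y_{t-1}=x$, with $V_{T+1}=0$. By Lemma 2, each $V_t$ is $L\tau$-Lipschitz. Along any path,

$$
M_t-f(y_t)+V_{t+1}(y_t)-V_t(y_{t-1})=V_{t+1}(y_t)-V_{t+1}(u_t)-L\tau|y_t-u_t|\le0 .
$$

Summing over $t$ gives $J(y)\le V_1(y_0)=J(g)$.

Finally, let $f(g)=cg$, so that $A=\tau B>0$. Under all requirements but (R2), (4) and (7) give $J(g)\ge\tau\,TB/2-O(1)$ in the alternating scenario, where the benchmark profit is $TB/2$.

For the upper bound, row 2 gives zero profit when $\lambda_t\le c$. If $\lambda_t>c$, then $z_t\ge r$: a window schedule with $q_1<r$ is improved by raising $q_1$ to $r$, which preserves its later ramp constraints. Hence $u_t\ge r$, and

$$
f^*(\lambda_t)=(\lambda_t-c)\bar g\le\tau(\lambda_t-c)u_t .\qquad∎
$$
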